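# A Cube Law between Flatness and Degeneracy in Quadratic Networks for Modular Addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian trace and the local learning coefficient (LLC) are both used to measure how broad a minimum is. In quadratic networks that have grokked modular addition, however, they have been observed to move in opposite directions. We show that the loss landscape forces a trade-off between them, and we determine it. For modulus $p$, width $p\ll K\ll p^2$ and a constant training fraction, every zero-loss network whose Hessian trace is $\tau$ times the least possible satisfies
$$\frac12+\frac1{4\tau^3}-o(1)\;\le\;\frac{\lambda}{pK}\;\le\;\frac32 ,$$
where $\lambda$ is its LLC. Every pair in this range is attained asymptotically by networks that generalise perfectly. The most degenerate minima are therefore sharper than the flattest ones by an unbounded factor, and the low-temperature posterior avoids flat minima at an explicit rate. No genericity assumption on the weights is needed.

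## 1 Introduction

A network that groks fits its training data long before it generalises [Power et al., 2022]. A common explanation is that training drifts among near-zero-loss solutions towards broader ones. Breadth has two standard measures: the Hessian trace, which records average curvature, and the LLC of singular learning theory (SLT), which records how the volume of near-solutions scales with the loss.

Cullen et al. [2026] track both for a quadratic network trained on modular addition. The two estimates rise and fall together until the network generalises. Afterwards the LLC keeps falling while the trace grows. They attribute this to continued optimisation under weight decay. Their observation raises two questions about the landscape itself: can a solution be optimal for both measures, and which pairs of values occur at all?

At first sight no relation should exist, since rescaling a neuron changes the trace and preserves the LLC. But rescaling cannot lower the trace indefinitely. Going further requires sharing the computation among more neurons, and each of these has a cost in LLC. We compute both effects with sharp constants.

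**Contributions.**

- In Section 4, we give the asymptotic joint range of the LLC and the Hessian trace over all zero-loss networks, and deduce the posterior probability of flatness.
- In Section 5.1, we prove the lower bound on the LLC. It holds at every zero-loss point, however singular.
- In Section 5.2, we construct perfectly generalising solutions throughout the range.

## 2 Background

### 2.1 The Local Learning Coefficient

**Degeneracy.** Let $L\ge0$ be analytic with $L(\theta^*)=0$. For every sufficiently small neighbourhood $U$ of $\theta^*$,
$$\operatorname{vol}\{\theta\in U:L(\theta)\le t\}\asymp t^{\lambda}(\log 1/t)^{m-1}\qquad(t\to0).$$
The exponent $\lambda=\lambda(\theta^*)$ is the LLC [Watanabe, 2009; Lau et al., 2023]. It is invariant under changes of coordinates and is at most half the number of parameters. Since $\int_Ue^{-nL}=n^{-\lambda+o(1)}$ as $n\to\infty$, the posterior favours small $\lambda$.

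**Flatness.** Write $H=\nabla^2L$. We call a minimum flatter when $\operatorname{Tr}H$ is smaller. This is the quantity that SGD with label noise decreases along a manifold of minima [Li et al., 2022].

### 2.2 Related work

**Learning coefficients of polynomial networks.** Cullen et al. [2026] obtain the reference value $K(3p-1)/2$ for modular addition under genericity and non-defectivity assumptions. Graziani [2026] computes the LLC where the differential has maximal rank modulo symmetries, and gives an upper bound where the rank drops. For tensor decomposition, Yoshida and Watanabe [2023] give an upper bound in which, at moderate widths, each surplus component costs half a side length. Our price $p/2$ for a zero neuron agrees with theirs.

**The LLC and the Hessian.** The known general comparisons involve $r=\operatorname{rank}H$. For a sum of squares in $P$ parameters, $r/2\le\lambda\le(P+r)/4$; see Lin [2017] and Muta and Imaizumi [2026]. For the usual Fourier solutions $r=O(p^2)$, so this gives no lower bound of order $pK$. Saghir et al. [2024] compare the LLC with the trace empirically. We know of no earlier proof of a trade-off between them.

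**Flattest solutions.** Trace minimisers have been studied for matrix recovery [Ding et al., 2022] and homogeneous networks [Vardhan et al., 2026]. Balancing the layers, as in (5) below, is standard in that work. Gatmiry et al. [2024] show that trace minimisation can force neurons to replicate.

**Constructions and tools.** Fourier solutions of modular addition are due to Gromov [2023], Morwani et al. [2024] and Tian [2024]. Our construction combines their averaging over phases with random translates in the manner of Croot and Sisask [2010]. Bounding volumes through a linear system of forms that all have high rank follows the circle method [Birch, 1962].

## 3 Problem Set-up

### 3.1 Modular arithmetic task

Let $p$ be prime. The training set $D$ consists of $N$ pairs $(a,b)\in\mathbb Z_p^2$, drawn uniformly without replacement, with labels $e_{a+b}\in\mathbb R^p$.

We identify vectors in $\mathbb R^p$ with functions on $\mathbb Z_p$. The symbols $\mathbb E$, $\operatorname{Var}$, $\operatorname{Cov}$ and $\|\cdot\|_q$ refer to the uniform probability measure on $\mathbb Z_p$ or $\mathbb Z_p^2$, and a subscript $D$ to that on $D$. The Euclidean norm is $|\cdot|$. We write $\chi_k(a)=e^{2\pi ika/p}$, $\hat x(k)=\mathbb E\,x\bar\chi_k$ and $x^\circ=x-\mathbb Ex$.

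### 3.2 Model architecture

We use the model of Cullen et al. [2026]. A neuron is a triple $u=(\alpha,\beta,v)\in\mathbb R^{3p}$ with pre-activation $h(a,b)=\alpha(a)+\beta(b)$. A network $\theta=(u_1,\dots,u_K)$ computes
$$f_\theta(a,b)=\sum_{j=1}^K v_j\,h_j(a,b)^2 .$$
Let $\Phi(\theta)\in\mathbb R^{D\times\mathbb Z_p}$ be the residual $f_\theta(a,b)-e_{a+b}$ minus its mean over $D$. The loss is their centred loss divided by $N$:
$$L(\theta)=\frac{|\Phi(\theta)|^2}{2N}.$$
An *interpolator* is a zero of $L$. An *exact solution* satisfies $f_\theta(a,b)=e_{a+b}-\mathbf 1/p$ on all of $\mathbb Z_p^2$. It interpolates every training set and classifies every pair correctly.

**Standing assumptions.** Throughout, $p\to\infty$ with
$$K/p\to\infty,\qquad K/p^2\to0,\qquad N\ge\rho p^2$$
for a fixed $\rho\in(0,1]$. The case $N=p^2$ is the population loss. We assume that $D$ satisfies the three conditions of Lemma A.1, which hold with probability $1-o(1)$. Constants $C$ depend only on $\rho$ and on any subscripts.

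## 4 The Joint Range of the LLC and the Hessian Trace

To normalise the trace, define the *score* and *cost* of a neuron by
$$s(u)=\operatorname{Cov}\big(v(a+b),h^2\big),\qquad \kappa(u)=\|v\|_2\,\|h\|_2\operatorname{Var}(h^2)^{1/4}.$$
Let $\gamma=\gamma_p$ be the supremum of $s/\kappa$ over neurons with $\kappa>0$. Appendix B shows that $2/3<\gamma\le1$. Put
$$T_*=3p\Big(\frac{16}{\gamma^4K}\Big)^{1/3},\qquad \tau(\theta)=\frac{\operatorname{Tr}H(\theta)}{T_*},\qquad \ell(\theta)=\frac{\lambda(\theta)}{pK}.$$

**Theorem 4.1 (Cube law).**

(a) *Uniformly over all interpolators,*
$$\tau(\theta)\ge1-o(1)\qquad\text{and}\qquad \frac12+\frac1{4\tau(\theta)^3}-o(1)\le\ell(\theta)\le\frac32 .$$

(b) *If $\tau_0\ge1$ and $\frac12+\frac1{4\tau_0^3}\le\ell_0\le\frac32$, there are exact solutions $\theta_p$ with $\tau(\theta_p)\to\tau_0$ and $\ell(\theta_p)\to\ell_0$.*

In particular, $T_*$ is asymptotic to the least Hessian trace of an interpolator. The two ends of the lower boundary give the following.

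**Corollary 4.2.** *The least LLC of an interpolator is $(\frac12+o(1))pK$, and every sequence of interpolators with this LLC has $\tau\to\infty$. Every sequence with $\tau\to1$ has $\lambda\ge(\frac34-o(1))pK$.*

The whole boundary can be read as a large deviation law.

**Corollary 4.3 (Posterior probability of flatness).** *Fix $\tau_0>1$. Let $\Pi_n\propto e^{-nL}\varphi$, where the prior $\varphi$ is continuous and positive on a closed ball about the origin and zero outside it. If the ball is large enough, depending on $p$, then both the lower and upper limits as $n\to\infty$ of*
$$-\frac{\log\Pi_n(\operatorname{Tr}H\le\tau_0T_*)}{\log n}$$
*equal $\big(\frac1{4\tau_0^3}+o(1)\big)pK$.*

*Proof.* For compact $A$, a finite cover gives $\int_Ae^{-nL}\le n^{-\lambda_A+o(1)}$, where $\lambda_A$ is the infimum of the LLC over interpolators in $A$. An interpolator $\theta$ in the interior of $A$ gives the lower bound $n^{-\lambda(\theta)-o(1)}$.

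By Theorem 4.1(b) and a diagonal argument, there are solutions with $\ell\to\frac12$, and solutions with $\tau<\tau_0$ and $\ell\to\frac12+\frac1{4\tau_0^3}$. Take a ball containing both in its interior. By part (a), these solutions determine the exponents of the denominator and numerator of $\Pi_n$ up to $o(pK)$. ∎

**Remark 4.4.** The upper edge $\ell=3/2$ is the generic value of Cullen et al. [2026] to leading order. Exact solutions do attain it, even among the asymptotically flattest ones. The same function also has implementations with one third of that LLC.

## 5 From Flatness to Degeneracy

Table 1 lists the solutions that bound the range. To leading order, a zero neuron contributes $p/2$ to their LLC, a duplicated neuron $3p/4$, and a neuron separated from its copies $3p/2$.

*Table 1: Extremal exact solutions, to leading order.*

| Solution type | $\ell$ | $\tau$ |
|---|---|---|
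| A fraction $x$ of the neurons are copies of $O(p)$ efficient neurons, and the rest are zero | $\frac12+\frac x4$ | $x^{-1/3}$ |
| Almost all neurons are such copies, and a fraction $y$ are then slightly separated | $\frac34+\frac{3y}4$ | $1$ |

### 5.1 The lower bound

Counting non-zero neurons is too crude, since many of them may be useless for the task or concentrated in a few directions. The following count controls both quantities.

**Definition 5.1.** A neuron is *$\delta$-tuned* to a frequency $k\ne0$ if $|\hat x(k)|>\delta\|x\|_2$ for each $x\in\{\alpha^\circ,\beta^\circ,v\}$. A set $J$ of neurons is *$\delta$-spread* if each $j\in J$ can be assigned a frequency $k_j$ to which it is $\delta$-tuned, with no frequency assigned more than $K/(\delta^3p)$ times.

In the next two statements, $\delta\in(0,1/10)$ is fixed and $p$ is large.

**Proposition 5.2 (Flatness needs many neurons).** *Every interpolator has $\tau\ge1-o(1)$ and contains a $\delta$-spread set $J$ with $|J|\ge(\tau^{-3}-C\delta)K$.*

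*Proof.* See Appendix B. ∎

**Theorem 5.3 (LLC of an arbitrary interpolator).** *If an interpolator contains a $\delta$-spread set $J$, possibly empty, then*
$$\lambda\ge\tfrac12pK+\tfrac14p|J|-C\delta pK .$$

*Proof.* See Appendix C. ∎

The proof retains only $2pK$ linear combinations of the $Np$ residuals. They are chosen so that every non-zero combination of them has nearly full Hessian rank at almost every neuron of $J$. Stationary phase then bounds the volume of near-solutions, with no need to resolve the singularity.

*Proof of Theorem 4.1(a).* Combine the two statements and let $\delta\to0$. The upper bound holds because there are $3pK$ parameters. ∎

### 5.2 Attaining the range

**Theorem 5.4 (Exact solutions with prescribed LLC).** *Fix $\ell_0\in(\frac12,\frac34)\cup(\frac34,\frac32)$ and a sufficiently small $\varepsilon>0$. For large $p$ there is an exact solution with*
$$|\ell-\ell_0|\le C\varepsilon,\qquad \tau\le(1+C\varepsilon)\max\{1,(4\ell_0-2)^{-1/3}\}.$$

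*Proof.* See Appendix D. ∎

*Proof of Theorem 4.1(b).* The rescaling
$$(\alpha,\beta,v)\mapsto(t\alpha,t\beta,t^{-2}v)\tag{1}$$
of one neuron is a linear isomorphism preserving $f_\theta$, so it preserves the LLC. If the neuron has non-zero output, (4) below shows that the trace tends to infinity as $t\to0$. By continuity, the trace in Theorem 5.4 can be raised to any larger value. Now let $\varepsilon\to0$ slowly with $p$. The values $\ell_0=\frac34$ and $\ell_0=\frac32$ follow by approximation. ∎

## 6 Conclusion

For quadratic networks on modular addition, flatness and degeneracy select different minima, and the cube law gives the exchange rate between them. Since perfectly generalising solutions fill the range, the pair $(\lambda,\operatorname{Tr}H)$ depends strongly on how the function is implemented.

This suggests a reading of the late phase seen by Cullen et al. [2026]. Replacing a neuron $u$ by $m$ copies of $m^{-1/3}u$ preserves the function, multiplies its squared norm by $m^{1/3}$, and multiplies its contribution to the trace by $m^{-1/3}$. Weight decay therefore favours merging copies, which moves the solutions in the first row of Table 1 towards lower LLC and higher trace.

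**Limitations.** We prove nothing about training trajectories or finite-temperature LLC estimates. The theorem is asymptotic and gives no numerical prediction at $p=53$, $K=1024$, the size used in that experiment. Widths of order $p$ or $p^2$, and vanishing training fractions, are not covered.

## A Typical Training Sets

Put $\nu=(p^2/N)\mathbf 1_D$, so that $0\le\nu\le1/\rho$ and $\mathbb E_Dg=\mathbb E\,\nu g$.

**Lemma A.1.** *With probability $1-o(1)$, the following hold for all functions on $\mathbb Z_p$.*

- **(Q1)** *If $z,z'$ are two of the variables $a$, $b$, $a+b$, then $|\mathbb E_D\,x(z)y(z')-\mathbb Ex\,\mathbb Ey|\le Cp^{-1/2}\|x\|_2\|y\|_2$.*
- **(Q2)** *Each of these variables takes each value with $D$-probability $(1+O(p^{-1/4}))/p$.*
- **(Q3)** $|(\mathbb E_D-\mathbb E)\,\alpha(a)\beta(b)v(a+b)|\le Cp^{-1/8}\|\alpha\|_2\|\beta\|_2\|v\|_2$.

*Proof.* First include each pair independently with probability $N/p^2$. In each of the three coordinate systems, $\nu-1$ is a $p\times p$ matrix with independent, centred, bounded entries. Its operator norm is at most $C\sqrt p$ except with probability $2e^{-p}$ [Vershynin, 2018, Theorem 4.4.5].

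By Hoeffding's inequality and a union bound, two further events hold except with probability $e^{-\Omega(\sqrt p)}$. All its row and column averages are $O(p^{-1/4})$, and $|\mathbb E(\nu-1)\alpha\beta v|\le Cp^{-1/2}$ for all $8^p$ triples of sign functions. The latter bound extends by trilinearity to functions bounded by $1$.

The event $|D|=N$ has probability at least $1/(p^2+1)$, so we may condition on it. This gives (Q1) and (Q2).

For (Q3), normalise the three functions in $L^2$ and truncate them at height $p^{1/8}$. The bounded parts contribute $Cp^{3/8-1/2}$. Each tail has $L^1$ norm at most $p^{-1/8}$. Finally, $\mathbb E|\alpha(a)\beta(b)v(a+b)|$ is at most the $L^1$ norm of any one factor times the $L^2$ norms of the other two. ∎

**Lemma A.2.** *Uniformly over all neurons,*
$$\mathbb E_Dh^2=(1+o(1))\|h\|_2^2,\qquad \mathbb E_Dh^4=(1+o(1))\|h\|_4^4,\tag{2}$$
$$\operatorname{Cov}_D(v(a+b),h^2)=s(u)+o(1)\|v\|_2\|h\|_2\|h\|_4 .\tag{3}$$

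*Proof.* Move a constant from $\beta$ to $\alpha$ so that $\mathbb E\beta=0$. Then $\|\alpha\|_q,\|\beta\|_q\le2\|h\|_q$. Expand the powers of $h$. Terms with one, two or three factors are controlled by (Q2), (Q1) and (Q3) respectively, using
$$\|x^3\|_2\le p^{1/4}\|x\|_4^3,\qquad \|x^2\|_2\le p^{1/4}\|x\|_2\|x\|_4 .\qquad∎$$

## B Proof of the Flatness Proposition

Define $\kappa_D$ like $\kappa$, with $\operatorname{Var}_D$ in place of $\operatorname{Var}$.

**Step 1. The trace.** At an interpolator, $\operatorname{Tr}H$ is the sum of $\operatorname{Var}_D(\partial f_c)$ over all parameters and outputs $c$. Each of the $p$ entries of $v_j$ contributes $\operatorname{Var}_D(h_j^2)$. By Cauchy–Schwarz and (Q2), the entry $\alpha_j(a_0)$ contributes
$$4|v_j|^2\operatorname{Var}_D(h_j\mathbf 1_{a=a_0})=(4+O(1/p))\,|v_j|^2\,\mathbb E_Dh_j^2\mathbf 1_{a=a_0}.$$
The same holds for $\beta_j$. Summing and using (2),
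$$\operatorname{Tr}H=(1+o(1))\,p\sum_j\Big(\operatorname{Var}_D(h_j^2)+8\|v_j\|_2^2\|h_j\|_2^2\Big).\tag{4}$$
Since $\inf_{t>0}(At^4+8Bt^{-2})=3(16AB^2)^{1/3}$, the infimum of the trace over the rescalings (1) is
$$(1+o(1))\,3\cdot16^{1/3}\,p\sum_j\kappa_D(u_j)^{4/3}.\tag{5}$$
Hölder's inequality therefore gives, for every set $J$ of neurons,
$$\gamma\sum_{j\in J}\kappa_D(u_j)\le(1+o(1))\,\tau^{3/4}(|J|/K)^{1/4}.\tag{6}$$

**Step 2. The score.** Functions of $a$ alone or of $b$ alone are uncorrelated with $v(a+b)$. Hence
$$s(u)=2\sum_{k\ne0}\hat\alpha(k)\hat\beta(k)\overline{\hat v(k)}.\tag{7}$$
The component of $h^2$ orthogonal to all such functions is $2\alpha^\circ(a)\beta^\circ(b)$. Thus $\operatorname{Var}(h^2)^{1/2}$ is at least $2\|\alpha^\circ\|_2\|\beta^\circ\|_2$, and so is $\|h\|_2^2$. It follows that
$$|s(u)|\le2\|\alpha^\circ\|_2\|\beta^\circ\|_2\|v\|_2\le\kappa(u).\tag{8}$$
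So $\gamma\le1$. Taking $\alpha=\beta=v=\operatorname{Re}\chi_1$ gives $s=1/2$ and $\kappa=2^{-1/2}(5/4)^{1/4}$, whence $\gamma>2/3$.

**Step 3. Passing to the training set.** Let $\|v'\|_2\le\|v\|_2$ and $\sigma\in[0,1]$. We claim that, uniformly,
$$|s(\alpha,\beta,v')|\le\sigma\kappa(u)\quad\Longrightarrow\quad|\operatorname{Cov}_D(v'(a+b),h^2)|\le(\sigma+o(1))\kappa_D(u).\tag{9}$$
We may assume $\|v\|_2=\|h\|_2=1$. Fix $\eta>0$. If $\kappa_D\le\eta$, Cauchy–Schwarz and (Q2) bound the covariance by $2\kappa_D^2\le2\eta\kappa_D$. Otherwise (2) gives $\|h\|_4\le C_\eta\kappa_D$, and then $\kappa=(1+o(1))\kappa_D$. The error in (3) is then $o(\kappa_D)$. As $\eta$ is arbitrary, (9) follows.

**Step 4. Counting.** For $F=-F\subseteq\mathbb Z_p\setminus\{0\}$, let $P_F$ be the orthogonal projection of $\mathbb R^p$ onto the frequencies in $F$. On $D$, an interpolator differs from $e_{a+b}$ by a constant vector. Take the covariance of each with $P_Fe_{a+b}$ and sum over outputs:
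$$\sum_j\operatorname{Cov}_D\big((P_Fv_j)(a+b),h_j^2\big)=\frac{|F|}p-|P_F\mathbb E_De_{a+b}|^2=\frac{|F|}p-O(1/p).\tag{10}$$
By (9), the $j$th term is at most $(\gamma+o(1))\kappa_D(u_j)$. Taking all non-zero frequencies and applying (6) gives $\tau\ge1-o(1)$.

Now let $F$ consist of the non-zero frequencies to which at most $K/(\delta^3p)$ neurons are $\delta$-tuned. By Parseval, each neuron is tuned to at most $\delta^{-2}$ frequencies, so $|F|\ge p-1-\delta p$. The neurons tuned to some element of $F$ form a $\delta$-spread set $J$.

For $j\notin J$, split $F$ into three parts according to which factor fails the tuning condition. Then (7), Cauchy–Schwarz and (8) give $|s(\alpha_j,\beta_j,P_Fv_j)|\le3\delta\kappa(u_j)$. Combining (6), (9) and (10),
$$1-\delta-o(1)\le(1+o(1))\,\tau^{3/4}\Big((|J|/K)^{1/4}+5\delta\Big).$$
Thus $(|J|/K)^{1/4}\ge\tau^{-3/4}-7\delta$ for large $p$, which proves Proposition 5.2. ∎

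## C Proof of the LLC Lower Bound

### C.1 A space of test tensors

Regard $\xi\in\mathbb R^{D\times\mathbb Z_p}$ as the trilinear form $\xi(\alpha,\beta,v)=\sum\xi_{abc}\alpha(a)\beta(b)v(c)$. Let $\Xi_0$ be the subspace on which $\xi(\mathbf 1,\cdot,\cdot)=\xi(\cdot,\mathbf 1,\cdot)=0$. It has codimension at most $2p^2$, and
$$\langle\xi,\Phi(\theta)\rangle=2\sum_j\xi(\alpha_j,\beta_j,v_j)+\text{const}\qquad(\xi\in\Xi_0).\tag{11}$$
Identify $\mathbb R^D$ with the $p\times p$ matrices supported on $D$. Put
$$M(X,Y,Z)=\begin{pmatrix}0&X&Y\\X^\top&0&Z\\Y^\top&Z^\top&0\end{pmatrix},\qquad (X,Y,Z)\in\mathcal M:=\mathbb R^D\times\mathbb R^{p\times p}\times\mathbb R^{p\times p}.$$
For neuron $j$, let
$$X_j=\xi(\cdot,\cdot,v_j),\qquad Y_j=\xi(\cdot,\beta_j^\circ,\cdot),\qquad Z_j=\xi(\alpha_j^\circ,\cdot,\cdot),\qquad M_j(\xi)=M(X_j,Y_j,Z_j).$$
For $\xi\in\Xi_0$, the Hessian of (11) is block diagonal with blocks $2M_j(\xi)$.

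**Lemma C.1.** *Fix $\delta\in(0,1/10)$, let $p$ be large and put $d=\lceil\delta p\rceil$. Let $J$ be a $\delta$-spread set. Every subspace $\Xi_1\subseteq\mathbb R^{D\times\mathbb Z_p}$ of codimension at most $5pK$ contains a subspace $\Xi$ of dimension $2pK$ such that each non-zero $\xi\in\Xi$ satisfies the following.*

1. *There is a subspace $E\subseteq\mathbb R^p$ with $\dim E>p-d$ such that $\operatorname{rank}\xi(\cdot,\cdot,v)\ge p-d$ for all non-zero $v\in E$.*
2. *$\operatorname{rank}M_j(\xi)\ge3p-5d$ for all but at most $\delta K$ indices $j\in J$.*

We shall use an elementary fact. If $\Lambda$ is diagonal with entries of modulus at least $\delta$, then
$$\dim\ker(\Lambda+\mathcal E)\le\delta^{-2}\|\mathcal E\|_F^2,\tag{12}$$
because $|\mathcal Ez|\ge\delta|z|$ on this kernel.

*Proof.* The tensors violating 1 or 2 form a semialgebraic cone. We show that its codimension is at least $p^3/C_\delta$. Since $pK=o(p^3)$, its intersection with $\Xi_1$ then has codimension at least $2pK$ in $\Xi_1$. A generic subspace of $\Xi_1$ of dimension $2pK$ meets such a cone only at $0$.

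**Step 1. Property 1.** The set $\{X\in\mathbb R^D:\operatorname{rank}X<p-d\}$ has codimension at least $\rho d^2/2$. To see this, fix the rank and an invertible submatrix of that size. The entries in the complementary square submatrix are then determined by the other entries. That submatrix has side greater than $d$, so by (Q1) it contains at least $\rho d^2/2$ positions of $D$.

Call $v$ *bad* if $\operatorname{rank}\xi(\cdot,\cdot,v)<p-d$. Evaluation at $d$ fixed independent vectors maps $\mathbb R^{D\times\mathbb Z_p}$ onto $(\mathbb R^D)^d$. Allowing for the $dp$ parameters of these vectors, the tensors with $d$ independent bad vectors have codimension at least $d(\rho d^2/2-p)$. For any other tensor, take $E$ complementary to the span of the bad vectors.

**Step 2. One Hessian block.** We show that $\{\operatorname{rank}M<3p-5d\}$ has codimension at least $\rho d^2/2$ in $\mathcal M$. By Step 1, outside a set of that codimension, $X$ has an invertible submatrix $X_{S,T}$ of order $p-d$. Given $X$, for $Y$ outside a set of codimension at least $d^2$, some $p-2d$ columns $U$ make $Y_{S,U}$ injective. Put $P=X_{S,T}^{-1}Y_{S,U}$.

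Taking a Schur complement, the principal submatrix of $M$ on $S\sqcup T\sqcup U$ has rank
$$2(p-d)+\operatorname{rank}\big(Z_{T,U}^\top P+P^\top Z_{T,U}\big).$$
As $P$ is injective, the last matrix is a surjective linear function of $Z$ onto the symmetric matrices of order $p-2d$. Corank greater than $d$ has codimension $\binom{d+2}2$ among these. This proves the claim.

**Step 3. Many blocks are nearly independent.** Let $n=\lceil\delta^4p\rceil$ and $m\le n$. We show that any $n$ neurons of $J$ with distinct assigned frequencies contain a set $I$ of size $m$ for which the linear map
$$\xi\mapsto(X_j,Y_j,Z_j)_{j\in I}\in\mathcal M^I\tag{13}$$
has image of codimension at most $C_\delta pm^2$.

We may normalise $\|\alpha_j^\circ\|_2=\|\beta_j^\circ\|_2=\|v_j\|_2=1$. By Parseval and averaging over $m$-subsets, some $I$ satisfies
$$\sum_{i\ne j\in I}\Big(|\hat\alpha_j(k_i)|^2+|\hat\beta_j(k_i)|^2+|\hat v_j(k_i)|^2\Big)\le\frac{3m^2}n.\tag{14}$$
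Applying (12) to the matrix $(\hat v_j(k_i))$ shows that $\mathcal V=\operatorname{span}\{v_j:j\in I\}$ has dimension at least $m-C_\delta m^2/p$.

Next consider the map $R\omega=(\omega\beta_j^\circ,\omega^\top\alpha_j^\circ)_{j\in I}$ from $\mathbb R^D$ to $\mathbb R^{2pm}$. Compose its complexification with
$$(x_i,y_i)_{i\in I}\mapsto\omega(a,b)=\frac{\nu(a,b)}p\sum_{i\in I}\big(x_i(a)\bar\chi_{k_i}(b)+\bar\chi_{k_i}(a)y_i(b)\big).$$
The block sending $x_i$ to $\omega\beta_j^\circ$ is diagonal, with entries $\mathbb E_b[\nu(a,b)\bar\chi_{k_i}(b)\beta_j^\circ(b)]$. By (Q1), it differs from $\hat\beta_j(k_i)\,\mathrm{Id}$ by at most $C$ in Frobenius norm. The block sending $y_i$ to $\omega\beta_j^\circ$ has entries $p^{-1}\nu(a,b)\bar\chi_{k_i}(a)\beta_j^\circ(b)$, and so has Frobenius norm at most $1/\rho$. The blocks for $\omega^\top\alpha_j^\circ$ satisfy the corresponding bounds. Hence (12) and (14) give
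$$\operatorname{rank}R\ge2pm-C_\delta m^2 .$$

The map $\xi\mapsto(X_j)_{j\in I}$ has rank $N\dim\mathcal V$ and kernel $\mathbb R^D\otimes\mathcal V^\perp$. On this kernel, the map to $(Y_j,Z_j)_{j\in I}$ is $R\otimes\mathrm{Id}$. So (13) has rank at least
$$N(m-C_\delta m^2/p)+(p-m)\operatorname{rank}R\ge m(N+2p^2)-C_\delta pm^2,$$
as claimed.

**Step 4. Property 2.** By Steps 2 and 3, the tensors with $\operatorname{rank}M_j(\xi)<3p-5d$ for all $j\in I$ have codimension at least $m\rho d^2/2-C_\delta pm^2$. Taking $m=\lfloor\eta p\rfloor$, with $\eta$ small in terms of $\delta$ and $\rho$, makes this of order $p^3$.

If property 2 fails, the offending neurons have more than $\delta^4p$ distinct assigned frequencies, so they contain such a set $I$. There are finitely many sets $I$, which completes the proof. ∎

### C.2 From rank to volume

In this subsection $p$ and the network are fixed, and constants implied by $\lesssim$ may depend on them. The next lemma is standard; see Stein [1993, Chapter VIII].

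**Lemma C.2.** *Let $\Psi$ be a smooth map between Euclidean spaces, and let $\Xi$ be a subspace of its target.*

(a) *Suppose the Hessian of $\langle\xi,\Psi\rangle$ at $z^*$ has rank at least $r$ for every non-zero $\xi\in\Xi$. Then there is a smooth, compactly supported $\psi\ge0$ with $\psi(z^*)>0$ and $|\int e^{i\langle\xi,\Psi\rangle}\psi|\lesssim|\xi|^{-r/2}$ on $\Xi$.*

(b) *Suppose a finite measure $\mu$ satisfies $|\int e^{i\langle\xi,\Psi\rangle}d\mu|\lesssim|\xi|^{-\sigma}$ on $\Xi$, with $0\le\sigma<\dim\Xi$. Then $\mu(|\Psi|\le t)\lesssim t^\sigma$.*

*Proof.* (a) We may take $r$ to be an integer. For a unit vector $\xi_0$, choose an $r$-dimensional subspace $W$ on which the Hessian is non-degenerate. Let $g=\langle\xi,\Psi\rangle$ with $\xi$ a unit vector near $\xi_0$. For $z$ near $z^*$ and small $w\in W\setminus\{0\}$, the function $(g(z+w)-g(z))/|w|$ has bounded derivatives in $z$, and its gradient along $W$ is bounded below.

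Square the modulus of $\int e^{itg}\psi$ over a translate of $W$, and integrate by parts in $z$. The result is $\lesssim\int_W(1+t|w|)^{-r-1}dw\lesssim t^{-r}$. Integrate over the translates. Finitely many choices of $\xi_0$ cover the unit sphere, and we take the support of $\psi$ small enough for all of them.

(b) Let $\xi$ be a standard Gaussian vector in $\Xi$. Then $\mathbf 1_{|\Psi|\le t}\le e^{1/2}\,\mathbb E_\xi e^{i\langle\xi,\Psi\rangle/t}$, and $\mathbb E_\xi|\xi|^{-\sigma}<\infty$. ∎

*Proof of Theorem 5.3.* Apply Lemma C.1 with $\Xi_1=\Xi_0$. By property 2, Lemma C.2(a) applies to the part of (11) coming from $J$, with
$$r=(3p-5d)\max\{|J|-\delta K,0\}.$$
Let $\mu$ be the product of the resulting density $\psi$ on these neurons and the standard Gaussian measure on each other neuron. Its density is bounded below near the given interpolator. By (11), the Fourier transform in Lemma C.2(b) factorises.

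To bound the Gaussian factors, take $E$ from property 1 and write $X_v=\xi(\cdot,\cdot,v)$. With all expectations Gaussian,
$$0\le\mathbb E\,e^{i\xi(\alpha,\beta,v)}=\mathbb E\,e^{-|\xi(\alpha,\beta,\cdot)|^2/2}\le\mathbb E\,e^{-|P_E\xi(\alpha,\beta,\cdot)|^2/2}=\mathbb E_{v\in E}\det(\mathrm{Id}+X_v^\top X_v)^{-1/2}.$$
For $v\in E$, the $(p-d)$th singular value of $X_v$ is $\gtrsim|\xi||v|$. The same $E$ works for nearby directions of $\xi$, so compactness makes this uniform on $\Xi$. Since $\dim E>p-d$, the moment $\mathbb E_{v\in E}|v|^{-(p-d)}$ is finite. Each Gaussian factor is therefore $\lesssim|\xi|^{-(p-d)}$.

Lemma C.2(b) now applies to $\Phi$ with
$$\sigma=r/2+(p-d)(K-|J|)\le\tfrac32pK<\dim\Xi .$$
As $L=|\Phi|^2/(2N)$, we obtain $\lambda\ge\sigma/2\ge\frac12pK+\frac14p|J|-C\delta pK$. ∎

## D Construction of Exact Solutions

### D.1 An efficient solution with few neurons

We do not assume that the neurons approaching the supremum $\gamma$ are sinusoids, so the known Fourier solutions do not suffice.

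**Lemma D.1.** *For fixed $\varepsilon>0$ and large $p$, there is an exact solution with $K_0\le C_\varepsilon p$ neurons and $\sum_j\kappa_D(u_j)\le(1+\varepsilon)/\gamma$.*

*Proof.* **Step 1. A near-optimal neuron.** Fix a small $\eta>0$. Choose $u=(\alpha,\beta,v)$ with $\|v\|_2=\|h\|_2=1$, $\mathbb E\beta=0$ and $s\ge(\gamma-\eta)\kappa>0$. Step 2 of Appendix B gives $s\le\min\{1,\kappa^2\}$, so $1/2\le\kappa\le2$. Therefore $\|h\|_4^4=1+\kappa^4\le17$ and $\|\alpha\|_4,\|\beta\|_4\le5$.

Let $S=\{k\ne0:|\hat v(k)|>\eta\}$ and $v'=P_Sv$. Then $|S|\le\eta^{-2}$, and (7) gives $s':=s(\alpha,\beta,v')\ge s-\eta$.

**Step 2. Boundedly many translates.** By Carathéodory's theorem, there is a probability measure $\mu_0$ on at most $C_\eta$ points of $\mathbb Z_p$ with $\int\chi_k\,d\mu_0=0$ for every non-zero $k\in S\cup(S-S)$. Let $\mu$ be the average of $Q$ independent uniform translates of $\mu_0$. It has the same property. For $k\in S$, put
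$$\Delta_k(a)=\int\bar\chi_k(t)\,\alpha(a+t)\,d\mu(t)-\hat\alpha(k)\chi_k(a).$$
For each $a$, this is an average of $Q$ independent centred variables with bounded fourth moments. So the expectation of $\|\Delta_k\|_4^4$ is $O(Q^{-2})$. For some $Q=Q(\eta)$, we can fix $\mu$ with $\sum_k\|\Delta_k\|_4\le\eta$ and with the same bound for $\beta$.

Define the real functions
$$\alpha_t=\alpha(\cdot+t)-\sum_{k\in S}\chi_k(t)\Delta_k,$$
and define $\beta_t$ likewise. The characters indexed by $S$ are orthonormal in $L^2(\mu)$. Hence $\int\bar\chi_k(t)\alpha_t\,d\mu(t)=\hat\alpha(k)\chi_k$ exactly for $k\in S$, and similarly for $\beta$.

**Step 3. Averaging.** Expanding $v'$ gives
$$\iint v'(c+t+t')\big(\alpha_t(a)+\beta_{t'}(b)\big)^2d\mu(t)\,d\mu(t')=2\sum_{k\in S}\hat\alpha(k)\hat\beta(k)\overline{\hat v(k)}\,\chi_k(a+b-c).$$
The two squares vanish on integration in the other variable. Replace $(a,b,c)$ by $(ga,gb,gc)$ and sum over $g\ne0$. The right side becomes $ps'(\mathbf 1_{a+b=c}-1/p)$. Dividing by $ps'$ gives an exact solution with at most $C_\eta p$ neurons.

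Each new pre-activation is within $2\eta$ in $L^4$ of a function distributed like $h$. By (2), the total cost is at most $(\kappa+C\eta+o(1))/s'\le(1+C\eta)/\gamma$. Take $\eta$ small in terms of $\varepsilon$. ∎

### D.2 Proof of Theorem 5.4

**Step 1. Duplicating neurons.** Fix $x\in(0,1)$. Take the solution of Lemma D.1, with costs $\kappa_i=\kappa_D(u_i)$ and total cost $\Sigma$. Replace neuron $i$ by a *cluster* of
$$m_i=1+\lfloor xK\kappa_i/\Sigma\rfloor$$
copies of $(\alpha_i,\beta_i,v_i/m_i)$. This uses $K'=(x+o(1))K$ neurons. Set the others to zero.

Each copy costs at most $\Sigma/(xK)$. By (5), after rescaling each cluster,
$$\tau\le(1+C\varepsilon)\,x^{-1/3}.\tag{15}$$

Now perturb the zero neurons by $O(t^{1/3})$. Perturb the copies by $O(t^{1/2})$, subject to the perturbations in each cluster summing to $O(t)$. The output changes by $O(t)$, so $L=O(t^2)$. This region has volume of order
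$$t^{\,p(K-K')+\frac32p(K'+K_0)}.$$
Hence $\ell\le\frac12+\frac x4+o(1)$. Theorem 4.1(a) and (15) give $\ell\ge\frac12+\frac x4-C\varepsilon$. Taking $x=4\ell_0-2$ settles the case $\ell_0<\frac34$.

**Step 2. Separating copies.** Let $\ell_0=\frac34+\frac34y$ with $0<y<1$, and start from Step 1 with $x=1-\varepsilon>y$. Choose integers $q\to\infty$ with $q^2=o(K/p)$. Since $q^2K_0=o(K)$, we can select disjoint *blocks*, each consisting of $q^2$ copies of one neuron, that cover $K_1=(y+o(1))K$ neurons. There remain $K_2=(1-\varepsilon-y+o(1))K$ copies.

Index a block of copies of $(\alpha,\beta,v)$ by $(i,i')\in\mathbb Z_q^2$. Replace it by the neurons $(\alpha_i,\beta_{i'},v_{i+i'})$, where these $3q$ vectors are arbitrary but close to $\alpha$, $\beta$, $v$ respectively. With tildes denoting Fourier coefficients over $\mathbb Z_q$,
$$\sum_{i,i'}\alpha_i\otimes\beta_{i'}\otimes v_{i+i'}=q^2\sum_{l\in\mathbb Z_q}\tilde\alpha_l\otimes\tilde\beta_l\otimes\overline{\tilde v_l}.$$
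The term $l=0$ differs from $q^2\alpha\otimes\beta\otimes v$ by three small rank-one tensors. The real part of each other term is a sum of four small real rank-one tensors. Write each of these as $\alpha'\otimes\beta'\otimes v'$ with all three factors small, and add the neuron $(\alpha',\beta',-v')$.

The remaining change in the output has the form $A(a)+B(b)$ with $A$ and $B$ small. It is cancelled by $2p$ small neurons whose pre-activations are multiples of $\mathbf 1_{a=a_0}$ or $\mathbf 1_{b=b_0}$. In all we have added at most $4K/q+2p=o(K)$ neurons, and these replace zero neurons.

The result is an exact solution. For fixed $p$, it tends to the original one as the perturbation tends to zero. So $\tau\le1+C\varepsilon$ for all sufficiently small perturbations.

**Step 3. The Jacobian.** We claim that a generic perturbation has
$$r_1:=\operatorname{rank}d\Phi\ge3pK_1-o(pK).\tag{16}$$
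Consider the $3pK_1$ vectors
$$e_a\otimes\beta_j\otimes v_j,\qquad \alpha_j\otimes e_b\otimes v_j,\qquad \alpha_j\otimes\beta_j\otimes e_c,$$
restricted to $D\times\mathbb Z_p$, where $j$ runs over the block neurons. By (11), $r_1$ is at least their rank minus $2p^2$. Their entries are polynomials in the block vectors, so their maximal rank is attained on a dense set. It suffices to exhibit one choice of large rank.

Give all block vectors independent random signs as entries, and divide the Gram matrix by $N$. By (Q2), its diagonal entries are $1+o(1)$. For a pair of neurons, there are $3p$ possibly non-zero entries between vectors of the same type and $6p^2$ between vectors of different types.

- If the neurons lie in different blocks, these entries have second moments $O(p^{-2})$ and $O(p^{-3})$ respectively.
- Within a block, distinct neurons share at most one of their three vectors. The off-diagonal entries, including those within one neuron, therefore have second moments $O(p^{-1})$ and $O(p^{-2})$ respectively.

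The off-diagonal part thus has expected squared Frobenius norm $O(K^2/p+Kq^2)=o(pK)$. Now (12) gives (16).

**Step 4. The LLC.** For the upper bound, perturb the $K_2$ remaining copies as in Step 1, and every other neuron by $O(t)$. This gives
$$\lambda\le\tfrac32p(K-K_2)+\tfrac34p(K_2+K_0)\le(\ell_0+C\varepsilon)pK .$$

For the lower bound, let $w$ be the orthogonal projection of $\Phi$ onto the image of $d\Phi$ at our solution. Complete it to local analytic coordinates $(w,z)$. Then $L(w,z)\asymp|w|^2+L(0,z)$, so
$$\lambda=\tfrac12r_1+\lambda',$$
where $\lambda'$ is the LLC of $L(0,\cdot)$. The manifold $\{w=0\}$ has tangent space $\ker d\Phi$.

By Proposition 5.2, there is an $\varepsilon$-spread set containing all but $C\varepsilon K$ neurons. Apply Lemma C.1 to it with $\Xi_1=\Xi_0\cap(\operatorname{im}d\Phi)^\perp$, which has codimension at most $2p^2+3pK\le5pK$.

For non-zero $\xi\in\Xi$, the function $\langle\xi,\Phi\rangle$ is critical at our solution. Its Hessian on $\{w=0\}$ is therefore the restriction of $2\bigoplus_jM_j(\xi)$ to $\ker d\Phi$. This kernel contains the perturbations of the $K_2$ copies that sum to zero in each cluster. They form a subspace of codimension at most $3pK_0$ among all perturbations of those copies.

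Restricting a quadratic form lowers its rank by at most twice the codimension. By property 2, the Hessian on $\{w=0\}$ thus has rank at least $3pK_2-C\varepsilon pK$. Lemma C.2 gives $\lambda'\ge\frac34pK_2-C\varepsilon pK$. Together with (16),
$$\lambda\ge\tfrac32pK_1+\tfrac34pK_2-C\varepsilon pK\ge(\ell_0-C\varepsilon)pK .\qquad∎$$
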